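# Approximating and Testing Planar k-Histograms with No Extra Pieces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k$-histogram over $[n]^2$ is a function described by $k$ rectangles and $k$ values. Finding the one closest to a given distribution is NP-hard, and the efficient algorithms that compete with an arbitrary tiling by $k$ rectangles use about $2k$ pieces or more. We give approximation schemes that use only $k$ pieces and work from samples.

Let $N=n^2$ and fix $\epsilon>0$. If the density of $p$ is within a constant factor of its average, we find in time $\tilde O(k)$ a tiling by at most $k$ rectangles whose squared $\ell_2$ error is within $\epsilon\|p\|_2^2$ of the optimum. For arbitrary $p$ we obtain the same guarantee for $k$ disjoint rectangles in time $\tilde O(\sqrt{kN})$, which is optimal up to logarithmic factors. Within the same time we test, in the $\ell_1$ distance, whether $p$ is a histogram on $k$ disjoint rectangles. In three dimensions the corresponding approximation problem is NP-hard for a fixed $\epsilon$.

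## 1. INTRODUCTION

Database systems summarize an attribute by a histogram, and the histogram of least squared error is called *v-optimal* [JKM+98]. Indyk, Levi and Rubinfeld [ILR12] asked how to compete with the best $k$-histogram, and how to test whether a good one exists, when the data can only be sampled. For one attribute both questions are now well understood [ADH+15, CDKL22].

Correlated attributes call for a joint histogram, and already for two attributes the problem changes. An optimal partition into rectangles need not admit any straight cut, as the five-tile pinwheel shows, and finding it is NP-hard [MPS99]. The standard remedy is to optimize over partitions made by recursive straight cuts. Every tiling by $k$ rectangles has a refinement of this kind with fewer than $2k$ rectangles [BDM02], so the optimal error can be matched with twice the space.

This paper removes the factor of two, at the price of an arbitrarily small additive error. The main step is geometric. *Every tiling of a square by rectangles can be changed on an $\epsilon$ fraction of its area, without adding a tile, so that it arises by recursively dividing rectangles into $O_\epsilon(1)$ rectangles.*

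### 1.1 Histogram taxonomy

A *rectangle* is a product of two intervals of $[n]$. A $k$-histogram is a function $\sum_i v_i\mathbf 1_{R_i}$ with at most $k$ terms, where $v_i\ge0$ and the rectangles $R_i$ are pairwise disjoint. We use three classes, named as in [MPS99, TGIK02].

1. *Non-overlapping histograms:* there is no further condition.
2. *Tiling histograms:* the rectangles partition $[n]^2$.
3. *Hierarchical histograms:* the partition is obtained by repeatedly cutting a rectangle in two.

Each class contains the next. We write $\mathrm{OPT}^{\rm dis}_k$ and $\mathrm{OPT}^{\rm til}_k$ for the minimum of $\|p-H\|_2^2$ over the first and the second class.

### 1.2 Results

In Section 3 we assume $\|p\|_\infty\le B/N$. From $O(k\epsilon^{-2}\log n)$ samples we compute a tiling $k$-histogram with error at most $\mathrm{OPT}_k^{\rm til}+\epsilon B^2/N$. In particular, for any $n\times n$ array with entries in $[0,1]$, the v-optimal tiling by $k$ rectangles can be approximated to within $\epsilon$ per entry using $k$ rectangles.

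In Section 3.1 we drop the assumption on $p$. From $O(\sqrt{kN}\epsilon^{-2}\log n)$ samples we compute a non-overlapping $k$-histogram with error at most $\mathrm{OPT}_k^{\rm dis}+\epsilon\|p\|_2^2$. This output also competes with the best tiling. The excess error scales with $\|p\|_2^2$, so the bound remains informative for widely spread distributions, for which the zero function already meets an additive guarantee of $\epsilon$.

In Section 4 we test the property of being a non-overlapping $k$-histogram with $O(\sqrt{kN}\epsilon^{-3}\log n)$ samples. In Section 4.1 we show that the task of Section 3.1 needs $\Omega(\sqrt{kN})$ samples, and that it is NP-hard in three dimensions.

For fixed $\epsilon$, all three algorithms run in time nearly linear in the number of samples. The results have three limitations. The error guarantees are additive. The running time is doubly exponential in $\mathrm{poly}(1/\epsilon)$. Finally, we do not obtain a *tiling* with $k$ pieces when the density is unbounded, and we leave that case open.

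### 1.3 Related Work

On the line, [ILR12] gave a greedy learner with $O(k\log(1/\epsilon))$ pieces and a tester with $\tilde O(\sqrt{kn}/\epsilon^5)$ samples. Acharya et al. [ADH+15] gave a sample-optimal $\ell_2$ learner, and Canonne et al. [CDKL22] determined the sample complexity of testing up to logarithmic factors. Our tester takes from [ILR12] the plan of testing every sufficiently heavy candidate piece for flatness.

In higher dimensions, Muthukrishnan, Poosala and Suel [MPS99] proved hardness results and approximated arbitrary tilings by hierarchical ones. The factor two comes from Berman, DasGupta and Muthukrishnan [BDM02]. The streaming algorithm of Thaper et al. [TGIK02] and the learner of Diakonikolas, Li and Schmidt [DLS18] increase the number of pieces by logarithmic factors.

The closest technique is due to Adamaszek, Chalermsook and Wiese [ACW15], and to Pilipczuk, van Leeuwen and Wiese [PLW17]. They gave approximation schemes for independent set of rectangles when the rectangles may be shrunk slightly. Our separate grids for widths and heights and our recursion into rows and columns follow their work, and Lemma 5 is essentially theirs. Randomly shifted grids go back at least to Arora [Aro98].

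Shrinking does not suffice for tilings, because filling the gaps it opens multiplies the number of tiles by a constant. The new ingredient is Lemma 4, which closes the gaps at no cost in tiles.

## 2. PRELIMINARIES

Throughout, $n\ge2$, $k\le N=n^2$ and $0<\epsilon<1$. Set
$$\eta=\epsilon/11,\qquad \delta=\eta^2/600,\qquad t=\lceil 2/\delta^2\rceil,\qquad M=2^t .$$
A *$k$-family* is a set $\mathcal R$ of at most $k$ disjoint rectangles. For a function $f$ on $[n]^2$, let $f(R)$ be its sum over $R$. Let $f_{\mathcal R}$ equal $f(R)/|R|$ on each $R\in\mathcal R$ and zero elsewhere. This is an orthogonal projection, so
$$\|f-f_{\mathcal R}\|_2^2=\|f\|_2^2-\sum_{R\in\mathcal R}\frac{f(R)^2}{|R|}. \tag{1}$$
We write $\hat p$ for the empirical distribution of $m$ samples, and $C$ for a large absolute constant.

**LEMMA 1.** *Each of the following holds with probability at least $0.95$, simultaneously for all $k$-families $\mathcal R$.*

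1. *If $m\ge Ck\eta^{-2}\ln N$, then $\sum_{R\in\mathcal R}|\hat p(R)-p(R)|\le\eta$.*
2. *If $m\ge C\sqrt{kN}\eta^{-2}\ln N$, then $\|\hat p_{\mathcal R}-p_{\mathcal R}\|_2\le\eta\|p\|_2$.*

PROOF. There are at most $N^2$ rectangles. The first item follows from Hoeffding's inequality and a union bound over the at most $(2N^2+1)^k$ families with a sign on each rectangle.

For the second, let $\tau=\ln(40N^2)/m$. By Bernstein's inequality, with probability at least $0.95$ every rectangle satisfies $(\hat p(R)-p(R))^2\le4\tau p(R)+2\tau^2$. Cauchy–Schwarz and (1) give $\sum_{R\in\mathcal R}p(R)/|R|\le\sqrt k\|p\|_2$. Hence
$$\|\hat p_{\mathcal R}-p_{\mathcal R}\|_2^2\le4\tau\sqrt k\|p\|_2+2k\tau^2 .$$
Since $\|p\|_2\ge N^{-1/2}$, we have $\tau\le\eta^2\|p\|_2/(6\sqrt k)$, which gives the claim. □

**The random grid.** Let $L=\lceil\log_2n\rceil+1$. Do the following independently on each axis. Draw $r$ uniformly from $\{1,\dots,t\}$, and set $s_0=1$ and $s_i=2^{r+(i-1)t}$ for $i\ge1$. Draw a shift $a$ uniformly modulo $s_{L-1}$. For $i<L$, the *level-$i$ partition* of $[n]$ has a boundary between $x$ and $x+1$ whenever $x\equiv a\pmod{s_i}$. The level-$L$ partition has no boundaries.

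These partitions are nested, and each interval of level $i+1$ contains at most $M$ intervals of level $i$. An *$(i,j)$-cell* is the product of a level-$i$ interval of the first axis and a level-$j$ interval of the second.

The *scale* of an interval $I\subseteq[n]$ is the largest $i$ with $s_i\le\delta|I|$, or $0$ if there is none. It is at most $L-2$. Let $R=I\times J$ have scales $(i,j)$.

- $R^+$ is the union of the $(i,j)$-cells that meet $R$.
- The *core* $R^-$ is the union of the $(i,j)$-cells contained in $R$.
- The *margin* of $R$ is $R^+\setminus R^-$.
- The *fragments* of $R$ are its nonempty intersections with the $(i+1,j+1)$-cells. We call $R$ *intact* if it has one fragment.

A fragment keeps the scales of $R$. Its margin, defined with these scales, is contained in the margin of $R$.

**LEMMA 2.** *Fix a rectangle $R$. The set $R\setminus R^-$ is covered by four subrectangles of $R$, each of size at most $\delta|R|$, and the margin has size at most $8\delta|R|$. The expected number of fragments is at most $1+3\delta$, and $R$ is intact with probability at least $1-2\delta$.*

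PROOF. Rounding moves an endpoint of $I$ by at most $\delta|I|$, and at scale $0$ it does not move it at all. The same holds for $J$. This proves the first claim and bounds the margin by $((1+2\delta)^2-(1-2\delta)^2)|R|=8\delta|R|$.

Given $r$, let $i$ be the scale of $I$. The expected number of level-$(i+1)$ boundaries inside $I$ is at most $|I|/s_{i+1}$. As $r$ varies, $s_{i+1}$ takes $t$ distinct values, each a power of two larger than $\delta|I|$. The overall expectation is therefore at most $2/(\delta t)\le\delta$. The last two claims follow because the axes are independent. □

**Trees.** A *frame* is a triple $(F,i,j)$ with $0\le i,j<L$, where the rectangle $F$ is a union of $(i,j)$-cells and lies in one $(i+1,j+1)$-cell. Each point lies in at most $M^4L^2$ frames.

A *split* of $(F,i,j)$ is a set of disjoint rectangles in $F$, each a union of $(i,j)$-cells. Each of them is declared to be either a *leaf* or a frame with indices $(i-1,j)$, $(i,j-1)$ or $(i-1,j-1)$. The split is *full* if its rectangles can be enlarged, by adding $(i,j)$-cells, to rectangles that partition $F$.

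A *tree* is obtained by splitting frames until none is left unsplit. Unless stated otherwise, its root is $([n]^2,L-1,L-1)$. A tree is *full* if all its splits are full.

The leaves of a full tree can be enlarged to a tiling of $[n]^2$ with one tile per leaf. To see this, proceed from the root. Whenever a frame has been enlarged, first complete its split to a partition of the original frame, and then stretch the parts that touch the sides which moved.

**LEMMA 3.** *Let $m$ points be marked. Let $g$ be a nonnegative function on rectangles whose nonzero values lie in $[1/W,W]$, and let the gain of a family be the sum of $g$ over its members. Suppose that if $F$ contains no marked point, then no family inside $F$ has gain above $g(F)$.*

*Then one can find a tree with at most $k$ leaves whose leaves have at least $1-\eta$ times the largest gain of any such tree. The same holds for full trees. The time, counting an evaluation of $g$ as one step, is $2^{O(M^2)}m\log^{O(1)}(mNW)$, and $g$ is evaluated only on rectangles of frames.*

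PROOF. For each frame we compute a list of achievable pairs (number of leaves, gain), dropping pairs with more than $k$ leaves. For a frame with no marked point it suffices to list the frame itself as a single leaf, and also the empty split if fullness is not required.

There are at most $mM^4L^2$ other frames, which we process in increasing order of $i+j$. For each, enumerate the $2^{O(M^2)}$ splits, or only the full ones. For each split, combine the lists of its parts one at a time. Then take the union over the splits.

Prune after each combination and after the union. Pruning groups the gains by powers of $1+\gamma$, with zero in its own group, and keeps from each group a pair with the fewest leaves. Here $\gamma=\eta/(2L(M^2+1))$. Lists then have length $O(\gamma^{-1}\log(NW))$.

A tree has depth at most $2L$, so each leaf is affected by at most $2L(M^2+1)$ prunings. Each pruning loses a factor of at most $1+\gamma$ in gain and never increases the number of leaves. Back pointers recover the tree. □

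Below, *nearly linear time* means $2^{O(M^2)}m\log^{O(1)}n$, where $m$ is the number of samples.

## 3. NEAR-OPTIMAL TILING k-HISTOGRAM

The algorithm searches over full trees. Its gain function rewards a leaf both for the squared mass it explains and for the area it covers. The second term ensures that the final enlargement changes little.

**THEOREM 1.** *Suppose $\|p\|_\infty\le B/N$, with $B$ given. Algorithm 1 takes $O(k\epsilon^{-2}\log n)$ samples and runs in nearly linear time. With probability at least $2/3$ it returns a tiling $k$-histogram $H$ with*
$$\|p-H\|_2^2\le\mathrm{OPT}^{\rm til}_k+\epsilon B^2/N\le \mathrm{OPT}^{\rm til}_k+\epsilon B^2\|p\|_2^2 .$$

**Algorithm 1:** Tiling $k$-histogram

1. Draw $m=\lceil Ck\eta^{-2}\ln N\rceil$ samples and a random grid. Set $U=B/N$.
2. Define $\hat a_R=\min\{1,\hat p(R)/(U|R|)\}$ and $g(R)=|R|(1+\hat a_R^2)$.
3. Mark the samples and apply Lemma 3 for full trees. Let $\mathcal R$ be the set of leaves.
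4. Enlarge $\mathcal R$ to a tiling, and give the tile containing $R$ the value $U\hat a_R$.

The analysis rests on the following lemma, which we prove after the theorem.

**LEMMA 4.** *Fix a tiling $\mathcal T$ of $[n]^2$ with at most $k$ tiles. With probability at least $0.9$ over the grid, there are a full tree with at most $k$ leaves and a set $E$ of at most $2\eta N$ points such that:*

1. *every point outside $E$ lies in a leaf;*
2. *for every leaf $R$, the set $R\setminus E$ lies in a single tile of $\mathcal T$.*

**Proof of Theorem 1:** A rectangle without samples has $g(R)=|R|$, so Lemma 3 applies. Put $A=p/U$, which takes values in $[0,1]$, and let $\mathrm{opt}=\mathrm{OPT}_k^{\rm til}/U^2$. For a family $\mathcal S$, let $u(\mathcal S)$ be the number of uncovered points, and set
$$a_R=A(R)/|R|,\qquad \Phi(\mathcal S)=\sum_{R\in\mathcal S}|R|(1+a_R^2).$$
By (1),
$$\|A-A_{\mathcal S}\|_2^2+u(\mathcal S)=\|A\|_2^2+N-\Phi(\mathcal S). \tag{2}$$

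Assume the first event of Lemma 1, and the event of Lemma 4 for an optimal tiling. Both hold with probability at least $0.85$. Since $U\ge1/N$, every $k$-family $\mathcal S$ satisfies
$$\sum_{R\in\mathcal S}|R|\,|\hat a_R-a_R|\le\eta N,\qquad\text{and hence}\qquad|g(\mathcal S)-\Phi(\mathcal S)|\le2\eta N. \tag{3}$$

Let $\mathcal S$ be the set of leaves given by Lemma 4. Some $[0,1]$-valued function is constant on each leaf, vanishes off the leaves, and agrees outside $E$ with the optimal histogram for $A$. Therefore $\|A-A_{\mathcal S}\|_2^2\le\mathrm{opt}+|E|$. Also $u(\mathcal S)\le|E|$, so the quantity (2) is at most $\mathrm{opt}+4\eta N$ for $\mathcal S$.

No family has gain above $2N$. Lemma 3 and (3) thus give $\Phi(\mathcal R)\ge\Phi(\mathcal S)-6\eta N$, so (2) is at most $\mathrm{opt}+10\eta N$ for $\mathcal R$. Each point not covered by $\mathcal R$ contributes at most $1$ to the error of $H/U$. Hence
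$$\|A-H/U\|_2^2\le\|A-A_{\mathcal R}\|_2^2+\sum_{R\in\mathcal R}|R|(\hat a_R-a_R)^2+u(\mathcal R)\le\mathrm{opt}+11\eta N .$$
Multiplying by $U^2$ completes the proof. □

The difficulty in Lemma 4 is that a split may cut off the ends of many long, thin tiles, and we cannot pay for these ends as new tiles. We remove an end by deleting all its rows, or all its columns, from the part into which it protrudes. What remains of that part is again a product set tiled by rectangles, so the recursion can continue. The parts must be chosen so that only margin points are deleted and so that each part has a tile of its own to pay for it.

**Proof of Lemma 4:** We may assume that $\mathcal T$ has exactly $k$ tiles. The fragments of the tiles partition $[n]^2$. Let $E_0$ be the union of the margins of the tiles. By Lemma 2, $|E_0|\le8\delta N\le\eta N$.

**Claim.** *Let $(F,i,j)$ be a frame and let $X\times Y\subseteq F$ be a nonempty product set, whose points we call live. Suppose that exactly $q$ fragments contain a live point, and that each of them has first scale at most $i$ and second scale at most $j$. Then there is a full tree rooted at $(F,i,j)$ with at most $q$ leaves such that every live point outside $E_0$ lies in a leaf, and the live points outside $E_0$ in any one leaf lie in one fragment.*

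We prove the claim by induction on $i+j$. In this proof, "cell" means an $(i,j)$-cell with a live point, and "fragment" means a fragment with a live point. A fragment *meets* a cell if they share a live point. Because the live set is a product, the cells form an array, and adjacency refers to this array.

*Step 1: Types.* Call a fragment with scales $(i',j')$

- *large* if $i'=i$ and $j'=j$,
- *horizontal* if $i'=i$ and $j'<j$,
- *vertical* if $i'<i$ and $j'=j$,
- *small* if $i'<i$ and $j'<j$.

A horizontal fragment lies in one row of cells, a vertical fragment in one column of cells, and a small fragment in one cell.

A cell is *h-spanned* if a horizontal fragment contains an entire row of its live points. It is *v-spanned* if a vertical fragment contains an entire column of its live points. No cell is both, since the two fragments would intersect.

*Step 2: Labels.* The *corner* of a cell is its live point with the largest coordinates. For a large fragment $Q$, the cells whose corners lie in $Q$ form a possibly empty subarray, the *block* of $Q$. Distinct blocks are disjoint.

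If a cell of the block is not in the block's first row, then $Q$ contains the cell's entire live column through its corner. Such a cell is not h-spanned. Thus the h-spanned cells of a block lie in its first row. Likewise, its v-spanned cells lie in its first column. Label each block as follows.

(a) If the first row contains an h-spanned cell, give the label $\mathsf H$ to every cell of that row that is not v-spanned.

(b) If the first column contains a v-spanned cell, give the label $\mathsf V$ to every cell of that column that is not yet labeled.

Rule (a) can skip only the cell common to the first row and the first column, and in that case rule (b) labels it. The unlabeled cells of the block therefore form a subarray. If it is nonempty, we call it the *body* of $Q$.

A cell outside all blocks is labeled $\mathsf H$ if it is h-spanned and $\mathsf V$ if it is v-spanned. Otherwise it is labeled $\mathsf H$, $\mathsf V$ or $\mathsf S$, according to whether its corner lies in a horizontal, vertical or small fragment.

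The labeling has two properties.

(P1) Every h-spanned cell has label $\mathsf H$, and every v-spanned cell has label $\mathsf V$.

(P2) Every cell contained in a large fragment $Q$ belongs to the body of $Q$.

Property (P1) is immediate from the rules. For (P2), let $c\subseteq Q$. In every cell of the block in the same row as $c$, the fragment $Q$ contains the live column through the corner. So that row has no h-spanned cell, and rule (a) does not apply to it. The argument for the column of $c$ is symmetric.

*Step 3: Parts and ownership.* Partition the cells into the following *parts*: the bodies, the maximal horizontal runs of $\mathsf H$-cells, the maximal vertical runs of $\mathsf V$-cells, and the individual $\mathsf S$-cells.

Each part is a subarray, so the bounding rectangles of the parts are disjoint. They can be enlarged to partition $F$, by attaching each stretch of cell columns, or cell rows, that has no live point to an adjacent live one.

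We assign fragments to parts. A body *owns* its large fragment. An $\mathsf H$-run owns the horizontal and small fragments that meet it. A $\mathsf V$-run owns the vertical and small fragments that meet it. An $\mathsf S$-cell owns the small fragments that meet it.

No fragment has two owners. Indeed, a horizontal fragment meets consecutive cells of one row, and it h-spans all of them except possibly the first and the last. By (P1), the $\mathsf H$-cells among them are consecutive, so they lie in one run. Vertical fragments are symmetric, and the other two types are clear.

Every part owns a fragment. Indeed, an $\mathsf H$-cell either meets a horizontal fragment, or was labeled by rule (a) and lies in the same run as an h-spanned cell. The $\mathsf V$-runs are symmetric, and an $\mathsf S$-cell owns the fragment containing its corner.

*Step 4: Deleting rows and columns.* Declare the body of each $Q$ to be a leaf. All its cells meet $Q$, so its live points outside $Q$ lie in the margin of $Q$, and hence in $E_0$.

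Now let $G$ be another part. Call a fragment *foreign* if it meets $G$ and is not owned by $G$. For every foreign fragment $Q$, delete points from the live set of $G$ as follows.

- If $Q$ is horizontal, delete the rows of $Q$.
- If $Q$ is vertical, delete the columns of $Q$.
- If $Q$ is large, delete the rows of $Q$ when $G$ is a $\mathsf V$-run, and the columns of $Q$ otherwise.

What remains is a product set $X_G\times Y_G$, and it meets only fragments owned by $G$.

We check that every deleted point is in $E_0$. Suppose $Q=I\times J$ is horizontal. Then $G$ is a $\mathsf V$-run or an $\mathsf S$-cell, so its projection on the first axis is a single level-$i$ interval $K$, which meets $I$. If $K\subseteq I$, then $Q$ would h-span a cell of $G$, contrary to (P1). So $K\times J$ lies in the margin of $Q$, and it contains all the points deleted because of $Q$. The vertical case is symmetric.

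Suppose $Q$ is large. We delete rows from a part that is one cell wide, or columns from a part that is one cell high. The deleted points therefore lie in cells of $G$ that meet $Q$. By (P2), none of these cells is contained in $Q$, so they lie in the margin of $Q$.

*Step 5: Recursion.* If $X_G\times Y_G$ is empty, declare $G$ to be a leaf. All the live points it had are in $E_0$.

Otherwise declare $G$ to be a frame, with indices $(i,j-1)$ for an $\mathsf H$-run, $(i-1,j)$ for a $\mathsf V$-run, and $(i-1,j-1)$ for an $\mathsf S$-cell. These indices bound the scales of the fragments owned by $G$, and in particular they are nonnegative. Apply the induction hypothesis with live set $X_G\times Y_G$. When $i=j=0$, every fragment is large and every part is a body, so no recursive call is made.

The split is full by Step 3. Each part produces at most as many leaves as it owns fragments, so there are at most $q$ leaves in total. This proves the claim.

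*Counting the fragments.* Let the total number of fragments be $k+Z$. By Lemma 2, $\mathrm E[Z]\le3\delta k$.

If $k<8/\eta^2$, then $\mathrm E[Z]\le0.04$, so $Z=0$ with probability at least $0.9$. Apply the claim at the root with all points live, and take $E=E_0$.

Suppose $k\ge8/\eta^2$. At most $4/\eta^2\le k/2$ tiles have both sides longer than $\eta n/2$. By symmetry we may assume that at least $k/4$ tiles have width at most $w=\lfloor\eta n/2\rfloor$. Then $w\ge1$, and so $w\ge\eta n/4$.

Divide the columns into at most $5/\eta$ consecutive groups of $w$ columns, the last possibly shorter. One group contains the first column of at least $\eta k/20$ of these narrow tiles. Those tiles lie in a vertical strip of width at most $2w\le\eta n$.

Apply the claim at the root, with the points outside the strip live. By Markov's inequality, $Z\le\eta k/20$ except with probability at most $60\delta/\eta\le0.1$. In that case at most $k$ fragments contain a live point. Take $E$ to be the union of $E_0$ and the strip. □

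### 3.1 Removing the Bound on the Density

For an arbitrary $p$, a set of small area may carry most of the mass. We therefore only shrink rectangles and leave the gaps empty. The next lemma is the decomposition of [ACW15, PLW17] in our notation.

**LEMMA 5.** *The cores of any family of disjoint intact rectangles are the leaves of a tree.*

PROOF. Suppose a frame $(F,i,j)$ contains a set of cores whose rectangles have scales at most $i$ and $j$. Give the cores the four types used above. A large core is a union of $(i,j)$-cells and becomes a leaf.

A horizontal core lies in one row of cells and crosses the full width of every cell it meets. Vertical cores behave symmetrically. Hence no cell meets both a horizontal and a vertical core. Take as frames the maximal horizontal runs of cells meeting horizontal cores, the maximal vertical runs of cells meeting vertical cores, and the remaining cells that contain small cores. Give them indices $(i,j-1)$, $(i-1,j)$ and $(i-1,j-1)$ respectively. Each core that is not large lies in one of these frames, and we recurse. □

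**THEOREM 2.** *There is an algorithm that takes $O(\sqrt{kN}\epsilon^{-2}\log n)$ samples from any $p$ and runs in nearly linear time. With probability at least $2/3$ it returns a non-overlapping $k$-histogram $H$ with*
$$\|p-H\|_2^2\le\mathrm{OPT}_k^{\rm dis}+\epsilon\|p\|_2^2 .$$

PROOF. Take $m$ as in the second item of Lemma 1. Apply Lemma 3, without the fullness requirement, to $g(R)=\hat p(R)^2/|R|$. Return $H=\hat p_{\mathcal R}$, where $\mathcal R$ is the set of leaves.

Write $P=\|p\|_2^2$. Let $\mathcal R^*$ maximize $\|p_{\mathcal S}\|_2^2$ over $k$-families $\mathcal S$, and call the maximum $\Gamma$. By (1), $\mathrm{OPT}_k^{\rm dis}=P-\Gamma$.

Let $R\in\mathcal R^*$. By optimality, every subrectangle $R'\subseteq R$ has $p(R')^2/|R'|\le p(R)^2/|R|$. If $|R'|\le\delta|R|$, it follows that $p(R')\le\sqrt\delta\,p(R)$. Lemma 2 now gives $p(R^-)\ge(1-4\sqrt\delta)p(R)$, and so
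$$\frac{p(R^-)^2}{|R^-|}\ge(1-8\sqrt\delta)\frac{p(R)^2}{|R|}.$$
By Lemma 2 and Markov's inequality, with probability at least $0.9$ the rectangles that are not intact contribute at most $20\delta\Gamma$ to $\Gamma$. Let $\mathcal S$ consist of the cores of the intact ones. Then $\|p_{\mathcal S}\|_2^2\ge(1-8\sqrt\delta-20\delta)\Gamma\ge\Gamma-\eta P$, and $\mathcal S$ is the set of leaves of a tree by Lemma 5.

On the event of Lemma 1, every $k$-family $\mathcal S'$ has $\big|g(\mathcal S')-\|p_{\mathcal S'}\|_2^2\big|\le3\eta P$. Hence
$$\|p_{\mathcal R}\|_2^2\ge(1-\eta)(\Gamma-4\eta P)-3\eta P\ge\Gamma-8\eta P .$$
Finally,
$$\|p-H\|_2^2=P-\|p_{\mathcal R}\|_2^2+\|p_{\mathcal R}-\hat p_{\mathcal R}\|_2^2\le\mathrm{OPT}_k^{\rm dis}+9\eta P. \qquad □$$

## 4. TESTING WHETHER A DISTRIBUTION IS A NON-OVERLAPPING k-HISTOGRAM

A tester must accept every distribution in the class, and reject every distribution at $\ell_1$ distance more than $\epsilon$ from all distributions in the class, each with probability at least $2/3$. Our tester looks for $k$ disjoint rectangles that appear flat and carry almost all the mass. On the line such pieces can be found greedily [ILR12]. Here we use Lemma 3.

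We need the following result of [DGPP19], amplified by repetition. With $O(\sqrt s\,\eta^{-2}\log(1/\beta))$ samples from a distribution on $s$ points, one can distinguish the uniform distribution from those at $\ell_1$ distance more than $\eta$ from it, with failure probability $\beta$. The time is linear in the number of samples up to logarithmic factors.

**THEOREM 3.** *Algorithm 2 tests the property of being a non-overlapping $k$-histogram over $[n]^2$ in the $\ell_1$ distance. It takes $O(\sqrt{kN}\epsilon^{-3}\log n)$ samples and runs in nearly linear time.*

**Algorithm 2:** Test non-overlapping $k$-histogram

1. Draw $m=\lceil2C\sqrt{kN}\eta^{-3}\ln N\rceil$ samples and a random grid.
2. Let $m_R=\lceil C\sqrt{|R|}\eta^{-2}\ln N\rceil$. Define $g(R)=\hat p(R)$ if $R$ received at least $m_R$ samples and the uniformity test accepts the first $m_R$ of them. Otherwise define $g(R)=0$.
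3. Mark the samples and apply Lemma 3 without the fullness requirement.
4. Accept if and only if the gain found is at least $1-4\eta$.

**Proof of Theorem 3:** Each sample lies in at most $M^4L^2$ frames, so all required values of $g$ can be computed in nearly linear time. Given the number of samples in $R$, they are independent draws from $p$ conditioned on $R$. By a union bound, the tests on all rectangles are correct with probability at least $0.95$. Assume this and the first event of Lemma 1, which applies because $k\le\sqrt{kN}$.

Suppose $p$ is a non-overlapping $k$-histogram. By Lemma 2, with probability at least $0.9$ the cores of its intact rectangles have mass at least $(1-4\delta)(1-20\delta)\ge1-\eta$. Their empirical mass is then at least $1-2\eta$.

By Cauchy–Schwarz, the numbers $m_R$ sum to at most $\eta m$ over these cores. The cores with too few samples therefore have empirical mass at most $\eta$, and all other cores pass the test. By Lemmas 5 and 3, the gain found is at least $(1-\eta)(1-3\eta)\ge1-4\eta$, and the algorithm accepts.

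Conversely, suppose it accepts, and let $\mathcal R$ be the set of leaves of positive gain. They carry mass at least $1-5\eta$, and on each of them the conditional distribution is $\eta$-close to uniform. Thus $\|p-p_{\mathcal R}\|_1\le6\eta$. Normalizing $p_{\mathcal R}$ moves it by at most $5\eta$, so $p$ is within $11\eta=\epsilon$ of a distribution in the class. □

### 4.1 Lower Bounds

We show that the sample size in Theorem 2 is optimal up to a logarithmic factor, and that the theorem does not extend to three attributes.

**THEOREM 4.** *For $5\le k\le N/100$ and $\epsilon=1/500$, the guarantee of Theorem 2 requires $\Omega(\sqrt{kN})$ samples, even if the output may be an arbitrary function.*

PROOF. Let $q=\lfloor(k-1)/4\rfloor$ and $h=1/\sqrt{qN}$. Place $q$ spikes of mass $h$ at independent uniform points, and spread the remaining mass uniformly. Isolating a point adds at most four tiles, so $\mathrm{OPT}_k^{\rm dis}=0$. Also $\mathrm E\|p\|_2^2\le2/N+4qh^2=6/N$, so $\|p\|_2^2\le60/N$ with probability at least $0.9$.

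Suppose the algorithm takes at most $1/(100h)$ samples. Reveal to it the spikes that produced a sample. Their expected number is at most $q/100$, and the other spikes remain independent and uniform. Let $S$ be the set of points where the output exceeds $(1-qh)/N+h/2$.

If $|S|\ge2q$, then at least $q$ points of $S$ carry no spike, and the error is at least $qh^2/4=1/(4N)$.

If $|S|<2q$, count the spikes that are revealed, lie in $S$, or coincide with another spike. Taking this count to be zero when $|S|\ge2q$, its expectation is at most $q(1/100+3q/N)\le q/50$. So it is at most $q/2$ except with probability $1/25$. The remaining spikes then contribute error at least $(q/2)h^2/4=1/(8N)$.

Hence the error exceeds $\|p\|_2^2/500$ with probability at least $0.86$. □

The next reduction represents a subdivided graph by axis-parallel lines, an idea used for independent set by Chlebík and Chlebíková [CC05].

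**THEOREM 5.** *There is an $\epsilon_0>0$ for which the following is NP-hard: given $k$ and an explicit distribution $p$ on $[n]^3$, find a histogram on at most $k$ disjoint boxes with error at most $\mathrm{OPT}^{\rm dis}_k+\epsilon_0\|p\|_2^2$.*

PROOF. For some $c>0$, the following is NP-hard [BK99]: given a graph $(V,E)$ of maximum degree three and an integer $\alpha$, decide whether its independence number is at least $\alpha$ or at most $\alpha-c|V|$.

Let $T=|V|+2|E|\le4|V|$, $D=2T^2$ and $n=24TD$. Give each vertex $v$ and each edge $e$ its own multiple of $D$ in $(n/3,2n/3]$, denoted $a_v$ and $a_e$. Take the line $(a_v,a_v,*)$ for each vertex $v$. Take the lines $(*,a_u,a_e)$ and $(a_v,*,a_e)$ for each edge $e=uv$.

The intersection graph of these $T$ lines is the given graph with every edge subdivided twice. This subdivision increases the independence number by exactly $|E|$. Let $A$ be the indicator of the union of the lines, let $p$ be proportional to $A$, and set $k=\alpha+|E|$. By (1), minimizing the error amounts to maximizing the sum of $g(R)=A(R)^2/|R|$.

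Call a box *long* if it is a segment of one of the lines and its length exceeds $2n/3$. The gain of a segment of a line is its length. We claim that every box that is not long has gain at most $2n/3$. Let its sides be $w_1\ge w_2\ge w_3$.

- If $w_2>D$, then $A(R)\le Tw_1$, so $g(R)\le T^2w_1/w_2\le n/2$.
- If $w_2\le D$, the box meets at most one line parallel to its longest side. That line contributes $x\le w_1$ points, and the other lines contribute $y\le TD$ further points. Since $x+y\le|R|$, we have $g(R)\le x^2/|R|+2y$. Unless $R$ is a segment of that line, either $x=0$ or $w_2\ge2$. Then $g(R)\le n/2+n/12$.

This proves the claim. A long box contains the middle third of its line, so disjoint long boxes come from an independent set of lines.

In the first case of the graph problem, $k$ whole lines have total gain $kn$. In the second case, at most $k-c|V|$ boxes are long, so the total gain is at most $kn-c|V|n/3$. Since $\|A\|_2^2\le4|V|n$, the two cases differ by at least $(c/12)\|A\|_2^2$. Take $\epsilon_0=c/13$. □
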